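# A Two-Sample Test for Time Series with Informative Observation Times, and Its Exact Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider testing whether two populations of time series have the same mean when each series helps decide when it is observed. Observation times are stopping times that arrive at rate at least \(m\). They may depend on the unobserved path in an unknown way, and differently in the two groups. We assume that forecasts of the series lie in the Hilbert space of a kernel \(K\), which allows rough or discontinuous paths. For every continuous kernel we find exactly which mean differences the observation times can conceal. They form an ellipsoid, given by a Riccati equation. For stationary kernels, the number of observations per series needed for root-\(n\) testing is then governed by the Gaussian process information gain \(\log\det(\mathrm{Id}+nK)\). Above this threshold, an explicit test has asymptotically exact level and the local power it would have with complete, noiseless paths. For a class containing all half-integer Matérn processes and finite-state Markov chains, the threshold is sharp and equals \((\log n)^2/(2\log\log n)\). Averaging Gaussian process posteriors can require order \(n\) observations.

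## 1 Introduction

Patients visit a clinic when they feel unwell, and sensors report when a threshold is crossed. Two groups with the same mean trajectory can therefore leave very different records. Given \(n\) irregularly observed copies of each of two processes \(X\) and \(Y\), with means \(\mu_X\) and \(\mu_Y\), we wish to test

\[
\mathcal H_0:\mu_X=\mu_Y\ \text{ on }[0,T]\qquad\text{versus}\qquad \mathcal H_1:\mu_X\ne\mu_Y. \tag{1}
\]

Bellot and van der Schaar [2] ask for a test of (1) that is not misled by differences in sampling and noise. They replace each series by a Gaussian process (GP) posterior and compare Wasserstein barycenters, whose means are averages of posterior means. This treats the observation times, which we call *visits*, as uninformative. If visits react to the path, the average can have bias of order \(m^{-1/2}\) at visit rate \(m\), even when the GP model is correct (Proposition 1).

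We determine what any test can do without a model for the visits. The starting point is that a weight computed from past and present visit times can be passed through a conditional expectation. For such weights, a rough Markov trajectory has the same bias as an entire function. The best weights solve a control problem, and the residual of the solution is a least favourable trajectory.

We make three contributions:

- We characterize, for every kernel and visit rate, the mean differences that leave no trace in the data (Theorem 1).
- We show that each expected visit adds exactly one unit to a log-determinant describing this set (Theorem 2). We give a corresponding test and derive its null distribution and power function (Theorem 3).
- For the squared exponential kernel we find the exact phase transition. If \(mT\sim\theta(\log n)^2/(2\log\log n)\), the minimax separation rate is \(n^{-\min(1,\sqrt\theta)/2+o(1)}\) (Theorem 4).

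**Related work.** Two-sample tests for discretely observed curves [11, 23] and the minimax theory of Cai and Yuan [3] take the times to be fixed or independent of the curves. Informative times are usually handled by assuming that the observed history explains the visits [13, 17], or by imposing structure on the dependence [5, 8, 21]. Recent work treats Gauss–Markov models with ignorable dropout [1], and sensitivity analyses indexed by a parameter that the data do not identify [10, 20]. The closest statistical idea is the use of martingale increments in [6, 16]. To our knowledge, neither the identification region nor the visit threshold below has been obtained before.

Several tools come from other fields. Our weights are a sequential form of kernel quadrature [15], with error feedback as in sigma-delta modulation [4]. Equation (6) is an operator version of the modified Riccati equation for intermittent observations [19]. Identity (8) is related to the data-rate theorems of control [9, 14]. Duality between optimal linear weights and hardest pairs of hypotheses is classical [7].

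## 2 Preliminaries

**Kernels.** Let \(K\) be a continuous covariance kernel on \([0,T]\) with \(K(t,t)>0\). Its reproducing kernel Hilbert space is \(H\), with inner product \(\langle\cdot,\cdot\rangle\) and norm \(\|\cdot\|\). Put \(k_t=K(\cdot,t)\), so that \(f(t)=\langle f,k_t\rangle\) and \((k_t\otimes k_t)f=f(t)k_t\). The \(L^q\) norm of a random variable is written \(\|\cdot\|_q\).

**Information gain.** Call \(K\) *stationary* if it is the restriction of a translation-invariant kernel on \(\mathbb R\) with \(K(t,t)=1\). If \(\lambda_r(L)\) are the eigenvalues of its integral operator on \(L^2[0,L]\), define

\[
I_L(a)=\sum_{r\ge1}\log\big(1+a\lambda_r(L)\big)=\log\det\Big(\mathrm{Id}+a\int_0^Lk_u\otimes k_u\,du\Big). \tag{2}
\]

This is twice the mutual information between a GP with kernel \(K\) and its observation in white noise of precision \(a\) (see [18]). It increases in \(L\) and strictly increases in \(a\).

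**Observation model.** Each subject has a filtration \((\mathcal F_t)\) satisfying the usual conditions. It may include hidden variables. We observe visits \(0<\tau_1<\tau_2<\cdots\) up to time \(T\), counted by \(N_t\), and values \(x_j=X_{\tau_j}+\epsilon_j\). Sums over \(j\) run over these visits.

- **(A1) Forecasts.** There is a random \(F\in H\) with \(E\|F\|^2\le M^2\) such that \(X_t=f_t(t)\), where \(f_t\) is the càdlàg martingale \(E[F\mid\mathcal F_t]\). In particular, the mean is \(\mu=EF\).
- **(A2) Visits.** The \(\tau_j\) are stopping times and \(EN_T<\infty\). For every \(h\ge0\) that is predictable from the visit history, \(E\int_0^Th\,dN\ge mE\int_0^Th\,dt\).
- **(A3) Noise.** Given \(\tau_1,\dots,\tau_j\) and \(\epsilon_1,\dots,\epsilon_{j-1}\), the error \(\epsilon_j\) has mean zero and variance at most \(\sigma^2\).

Assumption (A2) holds whenever the visits include a stream of intensity at least \(m\). That intensity may depend on the latent path and on earlier measurements. Further visits, for example at hitting times, are allowed. For uniform variance bounds we also use a moment condition on the sampled values.

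- **(A4) Moments.** \(\big\|m^{-1}\sum_jX_{\tau_j}^2\big\|_q\le Bq^2\) for all \(q\ge1\).

Each group consists of \(n\) independent copies of such a subject, and the groups are independent. They share the bounds above but may differ in every other respect.

**Rough trajectories.** Assumption (A1) asks for smoothness of the forecasts \(E[X_u\mid\mathcal F_t]=f_t(u)\), \(u\ge t\). The paths need not be smooth. Suppose that \(U\) is a square-integrable adapted process in \(\mathbb R^d\) with \(E[U_u\mid\mathcal F_t]=e^{Q(u-t)}U_t\). Let \(X_t=G(t)+c^\top U_t\), where the trend \(G\) is \(\mathcal F_0\)-measurable. Then we may take

\[
F(u)=G(u)+c^\top e^{Q(u-T)}U_T .
\]

This covers Brownian motion, half-integer Matérn processes [12], and functions of finite-state Markov chains.

One space contains all these examples. For the squared exponential kernel \(K(u,v)=e^{-(u-v)^2/2}\), the functions \(e_r(u)=e^{-u^2/2}u^r/\sqrt{r!}\), \(r\ge0\), form an orthonormal basis of \(H\). For entire \(h\), the function \(e^{-u^2/2}h(u)\) thus has squared norm \(\sum_rh^{(r)}(0)^2/r!\). Multiply each measurement by the known factor \(e^{-\tau_j^2/2}\), which does not change (1). Then (A1) holds with some finite \(M\) for all \(d\), \(Q\) and \(c\), provided it holds for the rescaled trend.

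## 3 Hypothesis test

### 3.1 Causal weights

For a bounded function \(w\ge0\) on \([0,T]\), define

\[
A_t=\mathrm{Id}+\int_t^Tw(u)\,k_u\otimes k_u\,du,\qquad P_t=A_t^{-1},\qquad v_w(t)=\langle k_t,P_tk_t\rangle. \tag{3}
\]

Thus \(v_w(t)\) is the GP posterior variance at \(t\) given fictitious *future* observations of precision \(w\).

To estimate \(\langle g,\mu\rangle\) for a given \(g\in H\), fix \(\nu\ge0\) and use \(\sum_jW_jx_j\), where

\[
W_j=\frac{\langle g_{\tau_j-},P_{\tau_j}k_{\tau_j}\rangle}{v_w(\tau_j)+\nu},\qquad g_t=g-\sum_{\tau_j\le t}W_jk_{\tau_j}. \tag{4}
\]

The weights are causal, in the sense that \(W_j\) depends only on \(\tau_1,\dots,\tau_j\).

**Lemma 1.** *Assume (A1)–(A3). If \(p\ge1\) and \(p\,w(t)\{v_w(t)+\nu\}\le m\) for all \(t\), then*

\[
\Big\|\,\|g_T\|^2+\nu\sum_jW_j^2\Big\|_p\le\langle g,P_0g\rangle,\qquad
\Big|E\sum_jW_jx_j-\langle g,\mu\rangle\Big|\le M\langle g,P_0g\rangle^{1/2}. \tag{5}
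\]

*The first bound uses only (A2).*

All proofs are in Appendix A.

### 3.2 Differences that no test can detect

Call \(\Delta\) *invisible* if two populations satisfying (A1)–(A3) have \(\mu_X-\mu_Y=\Delta\) and produce data with the same law. Against such a pair, the power of any test is at most its size, for every \(n\).

**Theorem 1.** *For every kernel \(K\) and every \(m>0\), there is a unique continuous \(w^*\ge0\) with*

\[
w^*(t)\,v_{w^*}(t)=m,\qquad 0\le t\le T. \tag{6}
\]

*A function \(\Delta\) is invisible if and only if \(\Delta\in H\) and*

\[
\|\Delta\|^2+\int_0^Tw^*(t)\Delta(t)^2\,dt\le4M^2. \tag{7}
\]

*Every such \(\Delta\) is realized with Poisson visits of rate \(m\) and trajectories that vanish at every visit.*

It follows that the weights (4), with \(w=w^*\) and \(\nu=0\), have the smallest worst-case bias of any estimator of \(\langle g,\mu\rangle\), linear or not. Indeed, the maximum of \(\langle g,\Delta\rangle/2\) over (7) equals the bias bound in (5). For example, \(K\equiv1\) describes martingales, and (7) becomes \(|\Delta|\le2Me^{-mT/2}\).

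In general (6) has no closed-form solution, but an exact identity controls its size.

**Theorem 2.** *For \(w=w^*\),*

\[
\log\det A_t=m(T-t). \tag{8}
\]

*If \(K\) is stationary, then \(w^*\) is nonincreasing, and for all \(t<T\) and \(L>0\),*

\[
I_{T-t}\big(w^*(t)\big)\ge m(T-t),\qquad I_L\big(w^*(t)\big)\le m(T-t+L). \tag{9}
\]

In this sense a possibly informative visit is worth half a nat, even when the measurement has no noise.

### 3.3 Test statistic and asymptotic power function

Let \(K\) be stationary and \(m\ge1\). We compare the means on a window \([0,S]\), with \(0<S<T\), and use the later visits to correct the bias. Choose a precision \(a>0\) and a margin \(p>1\) such that

\[
m(T-S)\ge p^2I_{T-S}(a). \tag{10}
\]

Let \(w_0\) solve (6) with \(m_0=m/p^2\) in place of \(m\), and set

\[
w=\min(a,w_0),\qquad \nu=(p-1)m_0/a. \tag{11}
\]

For \(\phi\in L^2[0,S]\), let \(\hat X(\phi)=\sum_jW_jx_j\), computed with \(g=\int_0^S\phi(u)k_u\,du\).

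Fix a finite or infinite sequence \((\phi_l)\) with \(\Phi=\sum_l\|\phi_l\|_{L^2}^2<\infty\). Write \(\vartheta(f)=(\int_0^S\phi_lf)_l\), and let \(|\cdot|\) denote the \(\ell^2\) norm. Each subject is summarized by \(Z=(\hat X(\phi_l))_l\). The *causal mean discrepancy* compares the group averages:

\[
\mathrm{CMD}_n=n\,|\bar Z_X-\bar Z_Y|^2. \tag{12}
\]

We reject when it exceeds the upper \(\alpha\) quantile of \(\sum_r\hat\lambda_r\chi^2_{1,r}\). Here the \(\chi^2_{1,r}\) are independent, and the \(\hat\lambda_r\) are the eigenvalues of the sum of the two sample covariance operators of \(Z\). This test does not require knowledge of \(M\), \(\sigma\) or \(B\).

**Theorem 3.** *Assume (A1)–(A3) and (10).*

*(i) Under (A4), there is \(C=C(M,\sigma,B,p)\) such that*

\[
E\big|\bar Z_X-\bar Z_Y-\vartheta(\mu_X-\mu_Y)\big|^2\le C\Phi\,(a^{-1}+n^{-1}). \tag{13}
\]

*(ii) Let \(n\to\infty\) and \(a/n\to\infty\), with \(K,T,M,\sigma,S,p\) and \((\phi_l)\) fixed. Suppose that:*

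- *\(H\) is dense in \(C[0,T]\);*
- *the centered paths have fixed laws, and their supremum norms have all moments;*
- *the number of visits in an interval of length at most \(1/m\) has each moment bounded, uniformly in the interval and in \(n\);*
- *\(\Sigma=\operatorname{Cov}\vartheta(X)+\operatorname{Cov}\vartheta(Y)\) is nonzero.*

*The visit rules and noise laws may otherwise vary arbitrarily with \(n\). If \(\mu_X-\mu_Y=\xi/\sqrt n\), then*

\[
P(\text{reject})\to P\big(|\Gamma+\vartheta(\xi)|^2>c_\alpha\big), \tag{14}
\]

*where \(\Gamma\sim\mathcal N(0,\Sigma)\) and \(c_\alpha\) is the upper \(\alpha\) quantile of \(|\Gamma|^2\).*

The limit equals \(\alpha\) under \(\mathcal H_0\). It is also the limiting power of the same test applied to complete, noiseless trajectories. If the span of the \(\phi_l\) is dense, the test detects differences of order \(n^{-1/2}\) in every direction that is nonzero on \([0,S]\).

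## 4 The number of visits needed for valid testing

Condition (10) is necessary up to a constant factor, for every stationary kernel.

**Corollary 1.** *If \(K\) is stationary and \(mT\le I_T(a)/2\), then every \(\Delta\in H\) with \(\|\Delta\|\le2M(1+aT)^{-1/2}\) is invisible.*

Conversely, \(mT\ge2p^2I_T(a)\) implies (10) with \(S=T/2\). The visit counts needed for accuracy of order \(a^{-1/2}\) are therefore determined within a factor \(4p^2\), for any \(p>1\). Root-\(n\) testing corresponds to \(a\asymp n\). For eigenvalues of order \(r^{-2s}\), we have \(I_T(n)\asymp n^{1/(2s)}\), which is the threshold for uninformative designs in [3].

For the squared exponential kernel the constant can be found exactly. Fix \(\alpha\in(0,1/2)\), \(M,B>0\) and \(\sigma\ge0\). Let \(\rho_n\) be the infimum of the \(\rho\) for which some test has, uniformly over (A1)–(A4), size at most \(\alpha\) and power at least \(1-\alpha\) whenever \(\|\mu_X-\mu_Y\|_{L^2[0,T]}\ge\rho\).

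**Theorem 4.** *Let \(K(u,v)=e^{-(u-v)^2/2}\), and suppose that \(mT\sim\theta(\log n)^2/(2\log\log n)\) with \(0<\theta<\infty\). Then*

\[
\rho_n=n^{-\frac12\min(1,\sqrt\theta)+o(1)}. \tag{15}
\]

*If \(\theta>1\) and \(0<S<T(1-1/\theta)\), then (10) holds for large \(n\), with \(a=n\log n\) and some fixed \(p>1\).*

Nonzero elements of this \(H\) are analytic, so they cannot vanish on \([0,S]\). Above the threshold, Theorem 3 thus gives root-\(n\) power in every fixed direction of \(H\). Below it, every test loses a power of \(n\).

## 5 Two counterexamples

The first example shows that a correct GP model does not protect against informative visits.

**Proposition 1.** *Let \(T=1\), let \(m\) be an integer, and let \(X\) and \(Y\) be standard Brownian motions observed without noise. There are visit rules satisfying (A2), with at most \(3m\) expected visits, under which the expected integrals of the GP posterior means differ by at least \(1/(8e\sqrt{\pi m})\). If \(m=o(n)\), the barycenter means satisfy \(n\|\bar m_X-\bar m_Y\|_{L^2}^2\to\infty\) in probability, although \(\mathcal H_0\) holds.*

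The second shows that the stopping-time assumption cannot be dropped.

**Proposition 2.** *Suppose that visits may precede stopping times by an arbitrarily short time. Then, for every \(n\), no test has worst-case power above its size against mean shifts of at least \(1/(2\sqrt m)\). This holds even for Poisson visits and martingales with second moments at most \(T+1/m\).*

## 6 Conclusions

Mean functions can be compared without a model for why subjects are observed, provided visits do not anticipate the future and forecasts are smooth. The remaining ambiguity is the ellipsoid (7), and the information gain of the kernel determines how many visits make it negligible.

The results have limits. The rate condition in (A2) excludes dropout and purely scheduled designs. Assumption (A1) must hold in a filtration that contains whatever drives the visits, which restricts treatments given at visits. The lower bounds concern the whole mean-square class (A1), so narrower parametric models may need fewer visits. We have not studied finite-sample performance numerically.

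## Appendix A: Theoretical results

### Proof of Lemma 1

Put

\[
s_t=\langle g_{t-},P_tk_t\rangle,\qquad \mathcal E_t=\langle g_t,P_tg_t\rangle+\nu\sum_{\tau_j\le t}W_j^2 .
\]

Since \(P_t'=w(t)P_t(k_t\otimes k_t)P_t\), we have \(\mathcal E_t'=ws_t^2\) between visits. At a visit, \(\mathcal E\) changes by \(-2W_js+(v_w+\nu)W_j^2=-s^2/(v_w+\nu)\). Hence

\[
d\mathcal E_t=ws_t^2\,dt-\frac{s_t^2}{v_w+\nu}\,dN_t. \tag{16}
\]

Cauchy–Schwarz gives \(ws_t^2\le wv_w\mathcal E_{t-}\le m\mathcal E_{t-}\). Therefore both \(\mathcal E_t\) and the total drop \(\sum_j\{v_w(\tau_j)+\nu\}W_j^2\) are at most \(e^{mT}\mathcal E_0\). As \(v_w\) is continuous and positive, \(\sum_jW_j^2\) is bounded by a constant.

For \(0\le y\le x\) we have \((x-y)^p\le x^p-x^{p-1}y\). Let \(h_t=\mathcal E_{t-}^{p-1}s_t^2/(v_w+\nu)\), which is bounded, nonnegative and predictable from the visit history. By (16) and the condition on \(w\),

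\[
\mathcal E_T^p\le\mathcal E_0^p+m\int_0^Th\,dt-\int_0^Th\,dN .
\]

Assumption (A2) gives \(E\mathcal E_T^p\le\mathcal E_0^p\). Since \(P_T=\mathrm{Id}\), this is the first bound.

By (A3), \(\sum_jW_j\epsilon_j\) is a sum of martingale differences. It has mean zero and variance at most \(\sigma^2E\sum_jW_j^2\). Optional stopping gives \(X_{\tau_j}=E[F(\tau_j)\mid\mathcal F_{\tau_j}]\) on \(\{\tau_j\le T\}\), and \(W_j\) is \(\mathcal F_{\tau_j}\)-measurable. Moreover,

\[
E\sum_j|W_jF(\tau_j)|\le C\,E\big(N_T^{1/2}\|F\|\big)<\infty .
\]

We may thus sum over \(j\) to obtain

\[
E\sum_jW_jx_j=E\sum_jW_jF(\tau_j)=\langle g,\mu\rangle-E\langle g_T,F\rangle .
\]

Cauchy–Schwarz and the first bound complete the proof. ∎

### Proof of Theorem 1

*Existence and uniqueness.* Equation (6) is equivalent to

\[
A_t'=-m\,\frac{k_t\otimes k_t}{\langle k_t,A_t^{-1}k_t\rangle},\qquad A_T=\mathrm{Id}. \tag{17}
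\]

The right side is continuous in \(t\). It is Lipschitz in \(A\) on each set \(\{c\,\mathrm{Id}\le A\le C\,\mathrm{Id}\}\) with \(c>0\). The inequality \(\langle k,f\rangle^2\le\langle k,A^{-1}k\rangle\langle f,Af\rangle\) gives \(0\le-A_t'\le mA_t\). Hence \(\mathrm{Id}\le A_t\le e^{m(T-t)}\mathrm{Id}\), and the unique local solution extends backward to all of \([0,T]\).

For the rest of the proof take \(w=w^*\), \(\nu=0\) and \(p=1\). The left side of (7) is \(\langle\Delta,A_0\Delta\rangle\).

*Necessity.* If the two data laws agree, then \(E\sum_jW_jx_j\) is the same in both populations. Both means lie in \(H\), and Lemma 1 gives

\[
|\langle g,\Delta\rangle|\le2M\langle g,P_0g\rangle^{1/2}\qquad\text{for all }g\in H.
\]

Taking \(g=A_0\Delta\) yields (7).

*Sufficiency.* Let \(\Delta\) satisfy (7). Let \(N\) be a Poisson process of rate \(m\), with its augmented natural filtration. Run (4) from \(g=A_0\Delta/2\), and define \(f_t=P_tg_t\). Then \(f_0=\Delta/2\). Since \(w=m/v_w\),

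\[
df_t=ws_tP_tk_t\,dt-\frac{s_t}{v_w}P_tk_t\,dN_t=-\frac{s_t}{v_w}P_tk_t\,(dN_t-m\,dt).
\]

The integrand is bounded and predictable, so \(f\) is a martingale. Its terminal value is \(F=g_T\), and Lemma 1 gives \(E\|F\|^2\le\langle\Delta,A_0\Delta\rangle/4\le M^2\). Thus \(X_t=f_t(t)\) satisfies (A1) and has mean \(\Delta/2\). At each visit,

\[
X_{\tau_j}=\langle g_{\tau_j},P_{\tau_j}k_{\tau_j}\rangle=s_{\tau_j}-W_jv_w(\tau_j)=0 .
\]

Take \(Y=-X\), with the same independent noise law in both populations. The data laws agree and the means differ by \(\Delta\). Both populations also satisfy (A4). ∎

### Proofs of Theorem 2 and Corollary 1

The operator \(A_t-\mathrm{Id}\) is continuously differentiable in trace norm. Therefore

\[
\frac{d}{dt}\log\det A_t=\operatorname{tr}(P_tA_t')=-w^*v_{w^*}=-m,
\]

which proves (8).

Now let \(K\) be stationary, and work in its Hilbert space on \(\mathbb R\). This does not change \(v_w(t)\), because the closed span of \(\{k_u:t\le u\le T\}\) reduces \(A_t\). The solution of (17), and with it (8), extends to all \(t\le T\).

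We use two monotonicity properties.

**(M1)** If \(w\le\tilde w\), then \(v_w\ge v_{\tilde w}\). This holds because inversion reverses the operator order.

**(M2)** If \(w\) is nonincreasing, then \(v_w\) is nondecreasing. To see this, fix \(c>0\) and let \(V\) be the unitary with \(Vk_u=k_{u+c}\). Then

\[
VA_{t-c}V^*=\mathrm{Id}+\int_t^{T+c}w(u-c)\,k_u\otimes k_u\,du\ge A_t,
\]

so \(v_w(t-c)\le v_w(t)\).

Start from \(w^{(0)}=0\) and put \(w^{(i+1)}=m/v_{w^{(i)}}\). By (M1), the iterates increase with \(i\) and stay below \(w^*\). By (M2), each is nonincreasing in \(t\). Dominated convergence shows that their limit satisfies \(w=m/v_w\). The limit is therefore continuous, and it equals \(w^*\) by uniqueness. Hence \(w^*\) is nonincreasing, and

\[
A_t\le\mathrm{Id}+w^*(t)\int_t^Tk_u\otimes k_u\,du,\qquad
A_{t-L}\ge\mathrm{Id}+w^*(t)\int_{t-L}^tk_u\otimes k_u\,du .
\]

Taking log-determinants and using (8) proves (9).

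For the corollary, (9) gives \(I_T(w^*(0))\le2mT\le I_T(a)\), so \(w^*\le a\) on \([0,T]\). Since \(|\Delta(t)|\le\|\Delta\|\), the left side of (7) is at most \((1+aT)\|\Delta\|^2\). ∎

### Proof of Theorem 3

*The weights.* By (9) and (10), \(I_{T-S}(w_0(S))\ge m_0(T-S)\ge I_{T-S}(a)\). Thus \(w_0(S)\ge a\), and \(w=a\) on \([0,S]\).

Let \(t_*\) be the last time in \([0,T]\) with \(w_0(t_*)\ge a\). For \(t\ge t_*\) we have \(v_w(t)=v_{w_0}(t)\), so \(wv_w\le m_0\). For \(t<t_*\), property (M2) gives \(w(t)v_w(t)\le a\,v_w(t_*)\le m_0\). Consequently

\[
p\,w(v_w+\nu)\le p\{m_0+(p-1)m_0\}=m,
\]

and Lemma 1 applies.

By linearity it suffices to consider \(\|\phi\|_{L^2}=1\). Since \(\langle f,A_0f\rangle\ge a\int_0^Sf^2\),

\[
\langle g,P_0g\rangle=\sup_{f\ne0}\frac{(\int_0^S\phi f)^2}{\langle f,A_0f\rangle}\le\frac1a .
\]

Lemma 1 now gives

\[
\Big|E\hat X(\phi)-\int\phi\mu\Big|\le\frac M{\sqrt a},\qquad E\|g_T\|^2\le\frac1a,\qquad
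\Big\|\sum_jW_j^2\Big\|_p\le\frac{p^2}{(p-1)m}. \tag{18}
\]

*Part (i).* Let \(q=p/(p-1)\). By Cauchy–Schwarz, Hölder's inequality and (A4),

\[
E\hat X(\phi)^2\le2\sigma^2E\sum_jW_j^2+2E\Big[\sum_jW_j^2\sum_jX_{\tau_j}^2\Big]\le\frac{2p^2(\sigma^2+Bq^2)}{p-1}.
\]

Adding squared biases and variances over \(l\) proves (13).

*Part (ii).* Condition (10) forces \(m\to\infty\). We first show that

\[
\eta_n:=\sup_{\|\phi\|_{L^2}=1}E\Big(\hat X(\phi)-\int\phi X\Big)^2\to0. \tag{19}
\]

Fix \(\delta>0\). Since \(H\) is dense in \(L^{4q}[0,T]\), there is a measurable function \(f^\circ\) of the centered path, taking finitely many values in \(H\), such that \(D=X-\mu-f^\circ\) satisfies \(E\int_0^T|D|^{4q}\le\delta^{4q}\). This function and the law of \(D\) do not depend on \(n\). We have the pathwise identity

\[
\hat X(\phi)-\int\phi X=\sum_jW_j\epsilon_j-\langle g_T,\mu+f^\circ\rangle-\int\phi D+\sum_jW_jD_{\tau_j}.
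\]

By (18), the first two terms tend to zero in mean square, uniformly in \(\phi\). The third has mean square at most \(C\delta^2\).

For the fourth, split \([0,T]\) into \(d=\lceil mT\rceil\) equal intervals \(J\), and let \(N(J)\) count the visits in \(J\). By (18) and the inequalities of Hölder, Minkowski and Jensen,

\[
E\Big(\sum_jW_jD_{\tau_j}\Big)^2\le\frac Cm\sum_J\|N(J)\|_{2q}\,\Big\|\sup_JD^2\Big\|_{2q}
\le C\Big(E\,\frac1d\sum_J\sup_J|D|^{4q}\Big)^{1/(2q)} .
\]

The paths of \(D\) are càdlàg, so these upper Riemann sums converge. By dominated convergence, the limit superior of the right side is at most \(C\delta^2\). The constants do not depend on \(\delta\), which proves (19).

Let \(R=Z-\vartheta(X)\). Then \(E|R|^2\le\Phi\eta_n\), and the group average satisfies

\[
nE|\bar R|^2\le\Phi(\eta_n+M^2n/a)\to0 .
\]

The same holds for \(Y\). The central limit theorem in \(\ell^2\) therefore gives \(\sqrt n(\bar Z_X-\bar Z_Y)\Rightarrow\Gamma+\vartheta(\xi)\).

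It remains to treat the critical value. Let \(u_n\) and \(r_n\) be the sample averages of \(|\vartheta(X-\mu)|^2\) and \(|R|^2\). The sample covariances of \(Z\) and \(\vartheta(X)\) differ in trace norm by at most \(2\sqrt{u_nr_n}+r_n=o_P(1)\). By the law of large numbers for trace-class operators, the estimated covariance converges to \(\Sigma\) in trace norm, in probability. Its eigenvalues then converge in \(\ell^1\). The distribution function of \(|\Gamma|^2\) is continuous and strictly increasing on \((0,\infty)\), so the critical value converges to \(c_\alpha\). Since \(|\Gamma+\vartheta(\xi)|^2\) has no atoms, (14) follows. ∎

### Proof of Theorem 4

We use an elementary fact about polynomials.

**(P)** If \(\pi\) has degree less than \(d\), the Euclidean norm of its coefficients is at most \(C_L^d\|\pi\|_{L^2[0,L]}\).

This follows by expanding \(\pi\) in the orthonormal Legendre polynomials of \([0,L]\), whose coefficients grow at most geometrically with the degree.

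*Information gain.* The following eigenvalue estimate is classical [22], and we include its short proof. On \(L^2[0,L]\), the integral operator is \(\sum_{r\ge0}e_r\otimes e_r\). Also,

\[
\sum_{r\ge d}e_r(u)^2\le u^{2d}/d!. \tag{20}
\]

This gives \(\lambda_{d+1}(L)\le L^{2d+1}/d!\). In the other direction, \(\lambda_{d+1}(L)\) is at least the smallest eigenvalue of the Gram matrix of \(e_0,\dots,e_d\). By (P), that eigenvalue is at least \(c_L^{d+1}/d!\). Hence \(\log\lambda_d(L)=-d\log d+O(d)\).

Put \(A=\log a\). The number of eigenvalues above \(1/a\) is asymptotic to \(A/\log A\). Replacing each term \(\log(1+a\lambda_d)\) by \((A+\log\lambda_d)_+\) changes (2) by \(O(A)\). Summing gives, for every fixed \(L>0\),

\[
I_L(a)\sim\frac{(\log a)^2}{2\log\log a}\qquad(a\to\infty). \tag{21}
\]

This proves the last assertion of the theorem. It also shows that \(I_L(n^b)/(mT)\to b^2/\theta\) for all fixed \(b,L>0\).

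*Lower bound.* Let \(b>\sqrt\theta\), and choose \(L>0\) with \(\theta(1+L/T)<b^2\). For large \(n\), (9) gives

\[
I_L(w^*(0))\le m(T+L)<I_L(n^b).
\]

So \(w^*\le n^b\) on \([0,T]\). By Theorem 1, \(\Delta=2M(1+Tn^b)^{-1/2}k_0\) is invisible, and the pair realizing it satisfies (A4). The data from this pair have the same law as data from two copies of its first population. Hence \(\rho_n\ge c\,n^{-b/2}\).

Next take \(X=c\,\zeta k_0\), where \(\zeta=\pm1\) is \(\mathcal F_0\)-measurable, with independent Poisson visits of rate \(m\). For small \(c>0\), (A1) and (A4) hold, since \(\|N_T\|_q\le mT+q\). Compare \(E\zeta=0\) with \(E\zeta=\kappa/\sqrt n\) in the first group, keeping \(E\zeta=0\) in the second. The \(\chi^2\) divergence between the two data laws is at most \(e^{\kappa^2}-1\). For small \(\kappa\), their total variation distance is below \(1-2\alpha\). Thus \(\rho_n\ge c'n^{-1/2}\).

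*Upper bound.* Let \(0<b<\min(1,\sqrt\theta)\) and \(a=n^b\). Choose \(S>0\) and \(p>1\) with \(\theta(1-S/T)>p^2b^2\). By (21), condition (10) holds for large \(n\).

Put \(d=\lceil2\log n/\log\log n\rceil\). Let \(\phi_1,\dots,\phi_d\) be an orthonormal basis in \(L^2[0,S]\) of the span of \(e_0,\dots,e_{d-1}\). Reject when

\[
|\bar Z_X-\bar Z_Y|>t_n:=\{2Cd/(\alpha a)\}^{1/2},
\]

with \(C\) as in (13). By Markov's inequality, this test has size at most \(\alpha\). Its power is at least \(1-\alpha\) whenever \(\Delta=\mu_X-\mu_Y\) satisfies \(|\vartheta(\Delta)|>2t_n\).

Let \(\Delta_d\) consist of the first \(d\) terms of \(\Delta\) in the basis \((e_r)\). Since \(\|\Delta\|\le2M\), inequality (20) gives \(|\Delta-\Delta_d|\le2MT^d/\sqrt{d!}\) on \([0,T]\). By (P),

\[
\|\Delta_d\|_{L^2[0,T]}\le C_1^d\|\Delta_d\|_{L^2[0,S]}=C_1^d|\vartheta(\Delta_d)| .
\]

Combining these bounds,

\[
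\|\Delta\|_{L^2[0,T]}\le C_2^d\big(|\vartheta(\Delta)|+1/\sqrt{d!}\big).
\]

Here \(C_2^d=n^{o(1)}\) and \(\sqrt{d!}=n^{1+o(1)}\). Therefore \(\rho_n\le n^{-b/2+o(1)}\). Letting \(b\) approach its limit in each bound proves (15). ∎

### Proof of Proposition 1

The posterior mean is the linear interpolant of the observations, starting from zero. In both groups, place visits at the multiples of \(1/m\) and at the points of an independent Poisson process of rate \(m\). With these visits alone, the interpolant has mean zero.

In group \(X\) only, add a visit at the midpoint \(c\) of each grid cell \([t,t+1/m]\) if \(X_c>X_t\). All visits are stopping times. Let \(u<c<v\) be the neighbouring visits, which lie in the same cell. The added visit changes the integral of the interpolant by

\[
\tfrac12\{(v-c)(X_c-X_u)-(c-u)(X_v-X_c)\}\,\mathbf 1\{X_c>X_t\}.
\]

Given the Poisson points, the second term has mean zero and the first has nonnegative mean. With probability \(e^{-1}\) the cell contains no Poisson point, and the mean is then \(1/(8m\sqrt{\pi m})\). Summing over the \(m\) cells gives the stated bias.

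Each integral has second moment at most \(E\sup_tX_t^2<\infty\). The difference of the group averages is thus at least \(1/(8e\sqrt{\pi m})-O_P(n^{-1/2})\). The \(L^2[0,1]\) norm dominates the integral, which proves the last claim. ∎

### Proof of Proposition 2

Let the visits be the jumps of a Poisson process \(N\) of rate \(m\). For \(0<\eta<1/(2m)\), define

\[
X_t=\frac{N_t-mt}{\sqrt m},\qquad Y_t=\frac{1-m\eta+N_{(t-\eta)_+}-m(t-\eta)_+}{\sqrt m}.
\]

Each is a martingale in its own filtration, with second moment at most \(T+1/m\). Their means differ by \((1-m\eta)/\sqrt m>1/(2\sqrt m)\). The times \(\tau_j\) are stopping times for \(X\), and the times \(\tau_j+\eta\) are stopping times for \(Y\).

If \(\tau_1\) and all later gaps in \([0,T]\) exceed \(\eta\), then

\[
X_{\tau_j}=Y_{\tau_j}=(j-m\tau_j)/\sqrt m\qquad\text{for every }j.
\]

For fixed \(n\), this happens for all subjects with probability tending to one as \(\eta\to0\). The total variation distance between the data under the null pair \((X,X)\) and the alternative pair \((X,Y)\) therefore tends to zero. ∎
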